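# The Price of Abstraction in Pick-to-Learn

Claude

*Autonomous unpublished manuscript*

*Worst-case limits of safe synthesis from pooled disturbance data*

## Summary

When applied to safety specifications, Pick-to-Learn (P2L) pools the draws of selected disturbance trajectories, builds an interval Markov decision process from them, and certifies the resulting policy. Its authors narrow the intervals to reduce conservatism and leave better selection rules to future work. We determine how far these adjustments can go in the worst case.

For every large horizon $H$, we construct a reach-avoid problem with i.i.d. disturbances, $H^{O(\log H)}$ states and optimal risk below $0.02$. Given at most $H/8800$ trajectories, the design has risk at least $0.92$ with probability at least $0.99$. This holds for every selection rule, stopping rule and choice of count-based intervals, with ties between inputs resolved by index or uniformly at random.

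The linear dependence on $H$ is tight up to logarithmic factors, and it is caused by the abstraction. A general algorithm that keeps track of individual draws designs and certifies a good policy for the same problem from $O(\log^4H)$ trajectories.

## 1. Introduction

Paccagnan, Marks, Campi and Garatti [1] present P2L as a way to certify any data-driven control design. In their third pillar, the data are $N$ disturbance trajectories of length $H$. The inner algorithm pushes all draws of the selected trajectories through the known dynamics and counts the transitions. It then solves an interval Markov decision process (IMDP) built around the observed frequencies.

The P2L certificate has no explicit dependence on the horizon or on the number of states, and it is valid however narrow the intervals are. One might therefore hope that suitable intervals and a good selection rule would make a few trajectories sufficient, even for a long mission. We show that this hope fails.

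**Results.** Consider finite systems with disturbances that are i.i.d. over time. Up to logarithmic factors, including the logarithms of the numbers of states and inputs, the following holds.

- **A limit for abstractions.** On a system of quasi-polynomial size, every policy that respects the pooled abstraction (Definition 2) has excess risk at least of order $\min\{1,H/N\}$. This holds simultaneously for all nonempty sublists of the data, so no selection rule helps (Theorem 1, our main result).
- **Tightness.** Intervals of zero width achieve excess risk $N^{-1/2}+H/N$ (Theorem 2).
- **An exponential separation.** Without the abstraction, the same data support a policy and a certificate within $N^{-1/2}$ of the optimal risk (Theorem 3).

**The mechanism.** In a model built from $n$ pooled draws, every disturbance that occurs recurs with probability at least $1/n$ per step. The model therefore attaches a value of order $H/n$ to a bet that the next disturbance will be seen again. In reality that bet can be almost worthless. We make the controller give up a small real advantage in exchange for such a bet, and then repeat the exchange many times.

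### 1.1 Related work

**Compression bounds.** The P2L certificate comes from [2], and recent work establishes the tightness of that bound [3]. Our lower bound concerns the true risk of the design. No improvement of the certificate can circumvent it.

**Interval abstractions.** The inner algorithm of [1] follows Badings et al. [4], who use IMDPs to obtain sound guarantees from disturbance samples. Our result also applies to intervals that are too narrow to be sound. The equivalence we use is a count-preserving form of probabilistic bisimulation [5].

**Planning in an empirical model.** With independent samples for each state-input pair, planning in the empirical model, or in a small perturbation of it, is minimax optimal in standard settings [6, 7, 8]. Here the same draws serve all pairs and all times. For such shared disturbances, Wan et al. [9] show that plug-in planning has nearly optimal regret in terms of an effective dimension of the disturbance. We leave that dimension unrestricted.

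Lower bounds for a class of algorithms defined by the information it retains appear in [10], where model-free methods are the weaker class. Overfitting through data reuse is the subject of adaptive data analysis [11]. To our knowledge, Theorem 1 is the first lower bound separating pooled abstractions from other uses of the same disturbance data.

**Stability and variance reduction.** Theorem 2 combines a moment inequality from [12], the centering device of [13], and a total-variance argument as in [6]. Theorem 3 builds on the variance reduction and truncated updates of [14]. Optimal model-free rates over the full accuracy range were recently obtained for discounted problems with a generative model [15]. We prove the finite-horizon, shared-sample statement that the separation requires.

## 2. Abstraction-based safe synthesis

### 2.1 Problem formulation

Consider the system

$$x_{t+1}=f_t(x_t,u_t,w_t),\qquad t=0,\dots,H-1,$$

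with known maps $f_t$, a finite state set $\mathcal X$, a finite ordered input set $\mathcal U$, and a fixed initial state $x_0$. The disturbances $w_t$ are i.i.d. with unknown law $P$.

Two disjoint subsets of $\mathcal X$, the target $\mathcal G$ and the unsafe set $\mathcal O$, cannot be left once entered. All other states are *active*. The risk of a policy $\pi$ is $R(\pi)=\mathbb P\{x_H\notin\mathcal G\}$, and $R^\star$ is its minimum. Policies may be randomized and may depend on the history.

> **Data-driven reach-avoid synthesis.** From a list $D$ of $N$ independent disturbance trajectories, compute a policy $\pi$ and a number $\varepsilon(D)$. With confidence $1-\delta$ we require $R(\pi)\le\varepsilon(D)$, and we want $\varepsilon(D)$ close to $R^\star$.

Throughout, $NH\ge2$, $\delta\in(0,1)$, and

$$\Lambda=\ln\big(3|\mathcal X||\mathcal U|NH^2/\delta\big).$$

### 2.2 Policies that respect an abstraction

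A nonempty sublist $T$ of $D$ contains $n=H|T|$ draws. Let $c_t(x,u,y)$ be the number of these draws $w$ for which $f_t(x,u,w)=y$.

An interval algorithm assigns an interval $[\underline p(c),\overline p(c)]$ to each count $c$. It sets $V_H=\mathbf 1_{\mathcal G}$ and fixes the value $1$ on $\mathcal G$ and $0$ on $\mathcal O$. At active states it computes

$$V_t(x)=\max_u\ \min_{p}\ \sum_y p_yV_{t+1}(y).\tag{1}$$

The minimum is over probability vectors with $\underline p(c_t(x,u,y))\le p_y\le\overline p(c_t(x,u,y))$ for all $y$, a set assumed nonempty. A policy is *greedy* if it uses only maximizing inputs. The choice $\underline p(c)=\overline p(c)=c/n$ is the *plug-in* algorithm.

The lower bound uses only a symmetry of this procedure.

**Definition 1 (equivalence in the abstraction).** Write $x\sim_Hx'$ if the two states have the same type: target, unsafe or active. For $t<H$, proceed backward as follows.

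- Write $(x,u)\approx_t(x',u')$ if some permutation $\sigma$ of $\mathcal X$ satisfies $y\sim_{t+1}\sigma(y)$ and $c_t(x,u,y)=c_t(x',u',\sigma(y))$ for all $y$.
- Write $x\sim_tx'$ if the states have the same type and $(x,u)\approx_t(x',u)$ for every $u$.

**Definition 2.** A policy *respects the abstraction of $T$* if the following holds after every history ending in $x$ at time $t$. Whenever $u<u'$ and $(x,u)\approx_t(x,u')$, input $u$ is at least as likely to be chosen as $u'$.

**What is covered.** By backward induction, the values in (1) are constant on equivalence classes, and equivalent inputs receive equal values. A greedy policy therefore respects the abstraction if it resolves ties by lowest index or uniformly at random.

This is true for arbitrary functions $\underline p,\overline p$, which may also depend on $t$, $T$ and $\delta$. The same induction covers empirical-variance penalties, entropy regularization and $\phi$-divergence balls around the empirical frequencies.

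**What is not covered.** An algorithm may fall outside Definition 2 if it uses the geometry of the state space or different draws at different times. It may also do so by using the identity of the draw behind each transition.

## 3. How many trajectories an abstraction needs

### 3.1 Lower and upper bounds

**Theorem 1.** *Let $H\ge2000$ and $N\ge1$. There is a reach-avoid problem with $|\mathcal X|=(NH)^{O(\log H)}$ and $|\mathcal U|=O(N+H)$ for which the following holds with probability at least $0.99$ over $D$. Every policy $\pi$ that respects the abstraction of some nonempty sublist of $D$ satisfies*

$$R(\pi)-R^\star\ \ge\ \min\Big\{0.8,\ \frac{H}{11000\,N}\Big\}.$$

*If $N\le H/8800$, then $R^\star<0.02$ and, on the same event, $R(\pi)\ge0.92$. If $N\le H^{1-\gamma}/8800$ for some $\gamma\in(0,1)$, the problem has only $H^{O(1/\gamma)}$ states.*

The proof is in Appendix A. Since the statement covers all nonempty sublists at once, it applies to whichever one P2L selects.

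**Corollary 1.** *Let $N\le H/8800$. On the problem of Theorem 1, run P2L or its extension P2L$^+$ with any selection and stopping rules. Suppose that the returned policy respects the abstraction of a nonempty sublist of $D$, which may include initialization data. Then any risk certificate valid with confidence $1-\delta$ is at least $0.92$ with probability at least $0.99-\delta$.*

For plug-in planning, and for Clopper–Pearson intervals in (1), the treatment of ties is irrelevant.

**Proposition 1.** *Suppose that the intervals in (1) are the plug-in ones, or Clopper–Pearson intervals with any tail probability $\beta\in(0,1/2]$. Then the conclusions of Theorem 1 hold for every greedy policy computed from a nonempty sublist of $D$, however ties are resolved.*

The next result gives the matching upper bound.

**Theorem 2.** *There is an absolute constant $C$ such that, for every problem of Section 2.1, with probability at least $1-\delta$, every greedy plug-in policy $\hat\pi$ computed from all of $D$ satisfies*

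$$R(\hat\pi)-R^\star\le C\Big(\sqrt{\frac{\Lambda}{N}}+\frac{H\Lambda^2}{N}\Big).$$

These two results are proved in Appendices B and C.

**Tightness.** For $N\le H^2$ the second term dominates. In this range, Theorems 1 and 2 determine the best worst-case excess risk of policies that respect an abstraction, on systems of the size stated in Theorem 1. It is $\min\{1,H/N\}$ up to logarithmic factors.

**Scope.** The hard system is artificial and the constants are large. Theorem 1 limits the guarantees that can hold for general finite systems. It makes no claim about the benchmark with $H=64$ in [1].

### 3.2 The hard system

**Parameters.** Set

$$\theta=\min\Big\{4,\frac{H}{2200N}\Big\},\qquad \rho=\frac{1100N\theta}{H}\le\frac12.$$

Let $B$ be the least integer with $B\ge2$ and $H\rho^B\le1$. Define

$$J=\Big\lfloor\frac{H}{100(B+2)}\Big\rfloor,\qquad K=\Big\lceil\frac{400(NH)^2}{\theta}\Big\rceil,\qquad r=\Big\lceil\frac{200J}{\theta}\Big\rceil.$$

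**Disturbance.** A draw $w=(\iota,g)$ has two independent parts. The *label* $\iota$ is uniform on $\{1,\dots,K\}$. The *class* $g$ takes each of the values $1,\dots,J$ with probability $\theta/(HJ)$, and is $0$ otherwise. A draw is *neutral* if $g=0$ and *favorable* otherwise.

**State.** A state consists of a *core* and a *tag*. After every step the tag becomes the label of the latest disturbance. It has no other role.

The core is "target", "unsafe", or a tuple $(m,I,a,s)$ consisting of:

- a level $m\in\{0,\dots,J\}$;
- a set $I$ of at most $B$ labels;
- a pending order $a\in\{0,\dots,B,\mathsf{keep}\}$;
- a list $s$ of at most $B$ distinct labels.

The initial core is $(0,\emptyset,\mathsf{keep},\emptyset)$. The $K$ unsafe states are never entered.

**Inputs.** For each $b\in\{0,\dots,B\}$, there are $r$ inputs that place order $b$. One further input, the last in the ordering, places the order $\mathsf{keep}$.

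**Dynamics.** The horizon starts with $J$ blocks of $B+2$ steps. In block $j$, an active core evolves as follows.

1. *Order step.* Set $a$ according to the input, and empty $s$.
2. *$B$ recording steps.* If the draw is favorable or its label is already in $s$, move to the target. Otherwise append the label to $s$.
3. *Commit step.* If $a=\mathsf{keep}$, do nothing. If $a=b$, set $m=j$ and replace $I$ by the first $b$ entries of $s$.

The remaining steps, at least $0.99H$ of them, form the *final phase*. In each of these steps, the core moves to the target if

$$g>m\qquad\text{or}\qquad(g=0\text{ and }\iota\in I),\tag{2}$$

and is unchanged otherwise.

Inputs matter only at order steps. Where an instruction cannot be carried out, which happens only at unreachable states, the core is left unchanged.

**Why the abstraction fails.** Moving from level $j-1$ to level $j$ gives up the favorable draws of class $j$. Suppose that the data contain $b$ such draws. In the abstraction, the $b$ labels obtained in exchange compensate exactly, because each of them occurs once in the data.

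On the real system those labels are new. The abstraction gives them no value once they have been drawn, so the controller faces the same exchange in the next block.

## 4. Beyond abstractions

We now show that the data contain what the abstraction discards. The algorithm below stores a sequence of values at each state. Each increment of the sequence is evaluated only on draws that were not used to compute it.

**Profiles.** Let $M=\lfloor NH/2\rfloor$ and arrange $2M$ of the draws in pairs $(w_i,w_i')$. A *profile* is a vector $v=(v^0,\dots,v^M)$ with $v^0=0$ and increments in $[0,1]$. We put $v^j=0$ for $j<0$. Define

$$\lambda=\min\Big\{\sqrt{\frac\Lambda N},\frac1{16\Lambda}\Big\},\qquad \phi_{k,i}(v)=\sum_{j=1}^{i}\frac{v^j-v^{j-1}}{k+1-j}\quad(1\le i\le k).$$

Let $\omega_\ell=1/(\ell(\ell+1))$ for $1\le\ell<M$ and $\omega_M=1/M$. With $\Delta_\ell^k(v)=v^k-v^{k-\ell}$, set

$$\Psi^k(v)=\sum_{\ell=1}^M\omega_\ell\,\Delta_\ell^k(v)\big(2\ell-\Delta_\ell^k(v)\big),\qquad Z^k(v)=v^k+M-k+8\lambda\Psi^k(v).$$

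**Algorithm 1.**

1. Set $v_H^k(x)=k\,\mathbf 1[x\notin\mathcal G]$ and $v_t^0(x)=0$.
2. For $t=H-1,\dots,0$, for $k=0,\dots,M-1$, and for all $x,u$, compute
$$q_t^k(x,u)=\sum_{i=1}^k\big[X_i-\lambda(X_i-X_i')^2\big]-\Lambda/\lambda.$$
Here $X_i=\phi_{k,i}(v_{t+1}(f_t(x,u,w_i)))$, and $X_i'$ is defined likewise with $w_i'$. Let $v_t^{k+1}(x)$ be the point of $[v_t^k(x),v_t^k(x)+1]$ nearest to $\min_uq_t^k(x,u)$.
3. Set $Y_t(x)=\min_{0\le k\le M}Z^k(v_t(x))$, and let $k^\star$ be the smallest minimizer. For $t<H$, let $\pi_t(x)$ minimize $q_t^k(x,\cdot)$ at $k=\max\{k^\star-1,0\}$.
4. Return $\pi$ and $\varepsilon(D)=\big(Y_0(x_0)+5H\Lambda/\lambda\big)/M$.

The number of arithmetic operations and evaluations of $f_t$ is polynomial in $|\mathcal X|$, $|\mathcal U|$, $N$ and $H$.

**Theorem 3.** *For every problem of Section 2.1, with probability at least $1-\delta$, the output of Algorithm 1 satisfies*

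$$R(\pi)\le\varepsilon(D)\le R^\star+31\sqrt{\frac\Lambda N}+\frac{240\Lambda^2}{N}.$$

The proof is in Appendix D.

**The separation.** Fix $\delta$, let $H$ be large, and build the system of Theorem 1 for $\lfloor H/8800\rfloor$ trajectories. Then $\Lambda=O(\log^2H)$, so Algorithm 1 certifies a risk below $0.1$ from $O(\log^4H)$ trajectories. With probability at least $0.99$, policies that respect an abstraction have risk at least $0.92$ at every sample size up to $H/8800$.

**The role of independence.** Theorems 2 and 3 assume independence over time, which the P2L certificate does not require. The lower bound holds even when that assumption is satisfied.

## Appendix A. Proof of Theorem 1

**Size of the system.** Since $\rho\le1/2$, we have $B\le\lceil\log_2H\rceil$. For $H\ge2000$ this gives $100(B+2)\le H$, and hence

$$\frac{H}{400B}\le J\le\frac H{400}.$$

The number of states is at most

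$$K\big[2+(J+1)(B+2)(K+1)^{2B}\big]=(NH)^{O(B)}.$$

The number of inputs is $(B+1)r+1=O(H/\theta)=O(N+H)$. If $N\le H^{1-\gamma}/8800$, then $\rho\le H^{-\gamma}$, so $B\le\lceil1/\gamma\rceil$.

**A typical dataset.** Let $\mathcal E$ be the event that all labels in $D$ are distinct and that each class $j\ge1$ occurs fewer than $B$ times in $D$.

Some label is repeated with probability at most $(NH)^2/(2K)\le1/200$. The count of class $j$ is binomial with mean $\mu=N\theta/J$. It is at least $B$ with probability at most

$$\frac{\mu^B}{B!}\le\Big(\frac{e\mu}{B}\Big)^B\le\Big(\frac{400eN\theta}{H}\Big)^B\le\rho^B\le\frac1H.$$

Therefore $\mathbb P(\mathcal E)\ge1-1/200-1/400>0.99$. Fix $D\in\mathcal E$ and any nonempty sublist $T$, with $n$ draws.

**Scores.** Let $\kappa(m,I)$ be the number of draws in $T$ that satisfy (2), and write $\kappa_m=\kappa(m,\emptyset)$. We call certain active states *regular* and assign them a *score*.

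- At the start of a block, and throughout the final phase including time $H$, every active state is regular. Its score is $\kappa(m,I)$.
- In block $j$, after the order step and $i$ recording steps, a state is regular if $s$ consists of $i$ labels of neutral draws in $T$. Its score is $\kappa(m,I)$ if $a=\mathsf{keep}$, and $\kappa_j+b$ if $a=b$.

**Lemma 1.** *At each time, all target states are equivalent, and regular states with equal scores are equivalent.*

*Proof.* The labels in $T$ are distinct and are copied to the tag. Every state-input pair therefore has $n$ distinct successors of count one, and all its other counts vanish. Hence two pairs are equivalent as soon as they send the same number of draws into each equivalence class.

We use backward induction. The claim is immediate at time $H$. Target states send all draws to target states. For a regular state of score $k$ there are four cases.

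- *Final phase.* Exactly $k$ draws lead to the target. The others lead to regular states of score $k$.
- *Commit step.* All draws lead to regular states of score $k$. For $a=b$, this holds because a set $I$ of $b$ labels of neutral draws in $T$ has $\kappa(j,I)=\kappa_j+b$.
- *Recording step with $i$ labels recorded.* Exactly $\kappa_0+i$ draws lead to the target. The others lead to regular states of score $k$.
- *Order step of block $j$.* All draws lead to regular states. Their score is $k$ under $\mathsf{keep}$ and $\kappa_j+b$ under order $b$.

In each case, the number of draws sent to each class depends only on the time, the input and $k$. ∎

**Keeping is indistinguishable from exchanging.** Consider an active state at the start of block $j$ with $m=j-1$, whose set $I$ contains no label from $D$. Its score is $\kappa_{j-1}=\kappa_j+b_j$, where $b_j<B$ is the number of draws of class $j$ in $T$.

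By Lemma 1 and its proof, $\mathsf{keep}$ is equivalent at this state to each of the $r$ inputs that place order $b_j$. It comes after all of them in the ordering. A policy that respects the abstraction therefore chooses $\mathsf{keep}$ there with probability at most $1/(r+1)$.

**The true risk.** Run such a policy $\pi$ on fresh disturbances, and consider three events.

1. A label of the run appears in $D$ or appears twice in the run. This has probability at most $2NH^2/K\le\theta/200$.
2. A favorable draw occurs before the final phase. This has probability at most $J(B+2)\theta/H\le\theta/100$.
3. The order $\mathsf{keep}$ is placed for the first time at an active state, before any label from $D$ has occurred. If this happens in block $j$, the state has the form considered above. So this event has probability at most $J/r\le\theta/200$.

Outside these events, the run enters the final phase at level $J$, with a set $I$ whose labels never recur. Condition (2) then never holds, and the mission fails. Thus

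$$R(\pi)\ge1-\theta/50.$$

The policy that always keeps stays at level $0$. It succeeds whenever a favorable draw occurs in the final phase, so

$$R^\star\le(1-\theta/H)^{0.99H}\le e^{-0.99\theta}.$$

If $N\le H/8800$, then $\theta=4$, which gives $R(\pi)\ge0.92$ and $R^\star<0.02$.

In general, the function $1-\theta/50-e^{-0.99\theta}$ is concave, vanishes at $0$, and exceeds $0.8$ at $4$. It is therefore at least $\theta/5$ on $[0,4]$, which is the stated bound. ∎

## Appendix B. Proof of Proposition 1

Fix $D\in\mathcal E$ and $T$ as above, and put $\alpha=n\underline p(1)$. For the plug-in algorithm, $\alpha=1$. For Clopper–Pearson intervals, $\underline p(0)=0$ and

$$0<\underline p(1)=1-(1-\beta)^{1/n}\le\frac{\ln2}{n},\qquad \overline p(0)=1-\beta^{1/n}\ge\frac1{2n}.$$

Since $K\ge2n$, a minimizer in (1) gives mass $\underline p(1)$ to each observed successor and puts the rest on the unsafe states. In both cases, the inner minimum is therefore $\alpha$ times the sample mean of the successor values, with $0<\alpha\le1$.

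**Ranking the inputs.** In the final phase, the value of a state of score $k$ with $i$ steps remaining satisfies

$$F_i(k)=\alpha\big[k/n+(1-k/n)F_{i-1}(k)\big],\qquad F_0=0.$$

By induction, $F_i(k)<1$ for $k<n$, and $F_i$ is strictly increasing for $i\ge1$.

Next, $\kappa_0+B\le JB+B<H\le n$. By the four cases of Lemma 1, the value of an order that produces score $k$ is thus a strictly increasing affine function of the value of score $k$ at the end of the block. This function is the same for all orders.

Let $e_j=\kappa_j+B$ for $j\le J$, and let $e_{J+1}=0$. This sequence is nonincreasing. Backward induction over blocks now shows that the value at the start of block $j$ is a strictly increasing function of $\max\{k,e_j\}$. It also shows that orders in block $j$ are ranked by $\max\{k',e_{j+1}\}$, where $k'$ is the score they produce.

**The real run.** Consider a run outside events 1 and 2 of Appendix A. We claim that its score at the start of each block $j$ is less than $e_j$. This holds for $j=1$, because $\kappa_0<\kappa_1+B$.

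If the policy places an order $b$ in block $j<J$, the recorded labels are not in $D$. The next score is then $\kappa_j<e_{j+1}$.

If the policy keeps at score $k<e_j$, greediness requires $\max\{k,e_{j+1}\}\ge e_j$. Hence $e_{j+1}=e_j$, and the claim persists.

Keeping is impossible in block $J$, since $e_{J+1}=0<e_J$. The run therefore reaches level $J$ and fails. Again $R(\pi)\ge1-\theta/50$. ∎

## Appendix C. Proof of Theorem 2

We use the following case of [12, Theorem 4].

*Let $w_1,\dots,w_n$ be independent, and let $g_1,\dots,g_n$ be functions of them with $\mathbb E[g_i\mid w_i]=0$ and $\mathbb E[g_i\mid w_j,\ j\ne i]=0$. Suppose that changing any one $w_j$ with $j\ne i$ changes $g_i$ by at most $\zeta$. Then, for $p\ge2$,*

$$\Big\|\sum_ig_i\Big\|_p\le12\sqrt2\,p\,n\,\zeta\lceil\log_2n\rceil.\tag{3}$$

We may assume $H\le N$, since otherwise the theorem is trivial. Let $n=NH$, let $\hat P$ be the empirical law of the draws $\mathbf w=(w_1,\dots,w_n)$, and let $\hat V_t$ be the plug-in values. Put $\bar V_t=\mathbb E\hat V_t$. By backward induction, changing one draw changes $\hat V_t(x)$ by at most $(H-t)/n\le1/N$.

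**One step.** Fix $(t,x,u)$. Define $G(w)=\hat V_{t+1}(f_t(x,u,w))$ and $\bar G(w)=\bar V_{t+1}(f_t(x,u,w))$, and set

$$\Gamma(\mathbf w;w)=G(w)-\bar G(w)-P(G-\bar G).$$

Let $\mathbf w^{(i)}$ be the sample with $w_i$ replaced by an independent copy. Let $g_i$ be the expectation of $\Gamma(\mathbf w^{(i)};w_i)$ over that copy.

The function $\Gamma$ has mean zero in each of its two arguments. Hence the $g_i$ satisfy the hypotheses of (3) with $\zeta=2/N$. Moreover,

$$|g_i-\Gamma(\mathbf w;w_i)|\le\frac2N,\qquad(\hat P-P)(G-\bar G)=\frac1n\sum_i\Gamma(\mathbf w;w_i).$$

Apply Markov's inequality to (3) with $p=\max\{2,\Lambda\}$, and Bernstein's inequality to the deterministic function $\bar G$. With probability at least $1-3e^{-\Lambda}$,

$$|(\hat P-P)G|\le\sqrt{\frac{2\Lambda\operatorname{Var}_P\bar G}{n}}+\frac{C'\Lambda^2}{N},\tag{4}$$

where $C'$ is absolute. By a union bound, (4) holds for all $(t,x,u)$ with probability at least $1-\delta$.

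**Total variance.** Replacing $w_i$ by an independent copy in the sample that defines $G$ gives $\mathbb E\,G(w_i)\ge P\bar G-1/N$. Since $\hat V_t(x)\ge\hat PG$, it follows that $\bar V_t(x)\ge P\bar G-1/N$ for every $u$.

Along a fresh run of any policy, $S_t=1-\bar V_t(x_t)\in[0,1]$ therefore satisfies $\mathbb E_tS_{t+1}\ge S_t-1/N$. Here $\mathbb E_t$ conditions on the data and on the run up to the choice of $u_t$. Thus

$$\operatorname{Var}_tS_{t+1}\le\mathbb E_tS_{t+1}^2-S_t^2+2/N.$$

The expected sum of these variances is at most $1+2H/N\le3$. By (4) and Cauchy–Schwarz, every policy satisfies

$$\sum_t\mathbb E\,\big|(\hat P-P)G_{t,x_t,u_t}\big|\le\eta,\qquad \eta=\sqrt{\frac{6\Lambda}N}+\frac{C'H\Lambda^2}N,$$

where the expectation is over the run only.

**Conclusion.** Telescoping gives

$$\hat V_0(x_0)-(1-R(\pi))=\sum_t\mathbb E\big[\hat V_t(x_t)-PG_{t,x_t,u_t}\big].$$

We have $\hat V_t(x_t)\ge\hat PG_{t,x_t,u_t}$, with equality for greedy inputs. The right side is thus at most $\eta$ for $\hat\pi$ and at least $-\eta$ for an optimal policy. Hence $R(\hat\pi)-R^\star\le2\eta$. ∎

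## Appendix D. Proof of Theorem 3

**Two identities.** For any real vector $v$ with $v^0=0$,

$$\sum_{i=1}^k\phi_{k,i}(v)=v^k,\qquad\sum_{i=1}^k\phi_{k,i}(v)^2=\sum_{\ell=1}^M\omega_\ell\,\Delta_\ell^k(v)^2.\tag{5}$$

The first holds because increment $j$ appears in $k+1-j$ terms. For the second, put $d_a=v^{k+1-a}-v^{k-a}$ for $1\le a\le k$. Since $\sum_{\ell\ge a}\omega_\ell=1/a$, both sides equal $\sum_{a,a'}d_ad_{a'}/\max\{a,a'\}$.

We also have $\sum_\ell\omega_\ell\ell\le1+\ln M\le\Lambda$ and $\sum_\ell\omega_\ell\ell^2\le2M$. For a profile,

$$0\le\phi_{k,i}\le\Lambda,\qquad0\le\Delta_\ell^k\le\ell,\qquad0\le\Psi^k\le2M.$$

On $[0,\ell]$, the map $d\mapsto d(2\ell-d)$ is increasing, with slope at most $2\ell$.

**Confidence bounds.** Fix $(t,x,u,k)$. For a fresh draw $w$, let $v'=v_{t+1}(f_t(x,u,w))$, and define

$$\bar v=\mathbb E_wv',\qquad\Sigma=\sum_\ell\omega_\ell\operatorname{Var}_w\Delta_\ell^k(v').$$

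By induction, every entry with superscript $j$ in the algorithm's profiles depends only on pairs $1,\dots,j-1$. Given the first $i-1$ pairs, $X_i$ and $X_i'$ are therefore i.i.d. Call their conditional mean $\mu_i$ and their conditional variance $\sigma_i^2$. Applying (5) to $\bar v$ and to $v'-\bar v$ gives

$$\sum_i\mu_i=\bar v^k,\qquad\sum_i\sigma_i^2=\Sigma.$$

Put $\xi_i=X_i-\mu_i-\lambda(X_i-X_i')^2$. Since $\lambda\Lambda\le1/16$, we have $|\lambda\xi_i|\le1$. Conditionally on the earlier pairs,

$$\mathbb E\xi_i=-2\lambda\sigma_i^2,\qquad\mathbb E\xi_i^2\le(1+\sqrt2/16)^2\sigma_i^2\le2\sigma_i^2.$$

The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives the conditional bounds $\mathbb Ee^{\lambda\xi_i}\le1$ and $\mathbb Ee^{-\lambda\xi_i-4\lambda^2\sigma_i^2}\le1$. Multiply over $i$ and apply Markov's inequality. With probability at least $1-2e^{-\Lambda}$,

$$\bar v^k-4\lambda\Sigma-2\Lambda/\lambda\ \le\ q_t^k(x,u)\ \le\ \bar v^k.\tag{6}$$

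By a union bound, (6) holds for all $(t,x,u,k)$ with probability at least $1-\delta$. We work on this event.

**The certificate is small.** The update gives $v_t^{k+1}(x)\le\max\{v_t^k(x),q_t^k(x,u)\}$ for every $u$. Since $\bar v$ is nondecreasing, (6) and induction on $k$ yield

$$v_t^k(x)\le\bar v^k\qquad\text{for all }k\text{ and }u.\tag{7}$$

Backward induction on $t$ then gives $v_0^M(x_0)\le MR^\star$. Consequently,

$$Y_0(x_0)\le Z^M(v_0(x_0))\le M(R^\star+16\lambda).$$

Since $M\ge NH/3$,

$$\varepsilon(D)\le R^\star+16\lambda+\frac{15\Lambda}{\lambda N}\le R^\star+31\sqrt{\frac\Lambda N}+\frac{240\Lambda^2}N.$$

**The certificate is valid.** Fix $t<H$ and $x$, and write $v=v_t(x)$. Take $k^\star$, $k$ and $u=\pi_t(x)$ from step 3. We claim that

$$q_t^k(x,u)\le v^k+1,\qquad Z^k(v)\le Y_t(x)+2.\tag{8}$$

Both statements are immediate if $k^\star=0$. Otherwise $k^\star=k+1$.

Suppose that $v^{k+1}-v^k=1$. Then $\Delta_\ell^{k+1}(v)\ge\Delta_\ell^k(v)$ for every $\ell$, so $Z^{k+1}(v)\ge Z^k(v)$. This contradicts the choice of $k^\star$ as the smallest minimizer. The update therefore did not reach its upper limit, which proves the first statement.

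Each $\Delta_\ell$ changes by at most one between $k$ and $k+1$. Hence $Z^k(v)-Z^{k+1}(v)\le1+16\lambda\Lambda\le2$, which proves the second.

Let $d=\bar v^k-v^k$. By (6), (7) and (8),

$$0\le d\le4\lambda\Sigma+2\Lambda/\lambda+1.$$

Inequality (7) also gives $\Delta_\ell^k(\bar v)\le\Delta_\ell^k(v)+d$. Since $\Psi^k$ is quadratic,

$$\mathbb E_w\Psi^k(v')=\Psi^k(\bar v)-\Sigma\le\Psi^k(v)+2\Lambda d-\Sigma.$$

The variance terms now cancel:

$$\mathbb E_wZ^k(v')\le Z^k(v)+2d-8\lambda\Sigma\le Y_t(x)+4+4\Lambda/\lambda\le Y_t(x)+5\Lambda/\lambda.$$

As $Y_{t+1}$ is a minimum over $k$, we obtain

$$\mathbb E_wY_{t+1}\big(f_t(x,\pi_t(x),w)\big)\le Y_t(x)+5\Lambda/\lambda.$$

Finally, $Y_H(x)\ge M\,\mathbf 1[x\notin\mathcal G]$. Summing along a run of $\pi$ gives $MR(\pi)\le Y_0(x_0)+5H\Lambda/\lambda$, that is, $R(\pi)\le\varepsilon(D)$. ∎
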